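# The Rank of the Dual in Free Material Optimization with Eigenfrequency Constraints

Claude

*Autonomous unpublished manuscript*

**Keywords.** structural optimization, free material optimization, multiple eigenvalues, semidefinite programming, low-rank approximation

**AMS subject classifications.** 74B05, 74P05, 49R05, 90C22

## Abstract

Free material optimization problems with a bound on the fundamental eigenvalue can be solved by restricting the dual matrix to a small rank $L$. We study, in plane elasticity, how large $L$ has to be. If the bounds on the trace of the material have a finite ratio $\kappa$, the global maximum at rank $L$ is correct up to a relative error $6\kappa/\sqrt L$ in the compliance and the eigenvalue threshold, on every domain and every mesh. This order is optimal: for each $L$ there is a polygonal body with one boundary load and $\kappa=3$ for which the error is at least $1/(2400\sqrt L)$. Hence neither the rank nor the multiplicity of the optimal eigenvalue has a universal bound. Allowing 25 smooth load cases with body forces, we also construct one fixed problem on a square whose dual solutions all have infinite rank. For this problem the rank needed for an exact discrete solution tends to infinity under uniform mesh refinement.

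## 1 Introduction

In free material optimization (FMO) the designer chooses the whole elasticity tensor at every point of a body, for one load [4] or for several [3]. The resulting materials tend to be degenerate and to vibrate at very low frequencies. Stingl, Kočvara and Leugering [19] therefore added a lower bound on the fundamental eigenvalue. To make the problem tractable they wrote the dual matrix, following [5], as a sum of $L$ rank-one terms, and raised $L$ until an optimality test was passed. They bound the necessary rank by the multiplicity of the optimal eigenvalue, which in their computations never exceeded eight [19, Remark 7.1]. Low rank is also exploited by later solvers for structural optimization [10].

The method thus rests on an observation, and three questions arise. Is the rank universally bounded? Does it at least stay bounded when the mesh on a fixed body is refined? If not, what is lost by stopping at rank $L$?

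Multiple eigenvalues have long been known to occur in optimal structures [16]. Results on related problems suggest that the number of modes is small, or at least finite. For a $C^3$ plane domain minimizing the first Lamé eigenvalue at given area, the multiplicity is at most two [11]. In the scalar problem of Nayatani [15], modelled on the graph problem of [8], the dual variable is a map into $\ell^2$, and its image is finite-dimensional when the optimal metric is nondegenerate. Vinokurov [20] obtains finite-dimensional images for optimal densities on closed manifolds. For FMO on $M$ elements, the general results of Barvinok and Pataki [2, 17] give only the bound $O(\sqrt M)$.

We prove the following.

- If the lower trace bound is positive, rank $L$ has error at most $6\kappa/\sqrt L$, where $\kappa$ is the ratio of the trace bounds (Theorem 3.3). The error is measured in the sense of Definition 3.2.
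- In the single-load model of [19], on bodies depending on $L$, the order $L^{-1/2}$ cannot be improved (Theorem 4.1). Rank and multiplicity are therefore unbounded, and the order $\sqrt M$ is attained with cubic elements. By contrast, errors of order $1/L$ hold for smooth objectives [12] and for Max-Cut type programs [13].
- With several load cases and body forces, a fixed, strictly feasible problem on a square can need infinitely many modes, although its unique optimal material is homogeneous (Theorem 5.1).

The upper bound uses Gaussian sampling, as in [18], and avoids the usual logarithm of the number of constraints by adding a little isotropic material. The two lower bounds are the main results, and they share one mechanism. The structure is a net without shear stiffness, whose rows and columns vibrate independently at a common frequency. Optimality prescribes the correlation of each row with each column where they cross, and we make the matrix of these correlations have high rank.

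Section 2 fixes the model, and Section 3 treats duality and the upper bound. Sections 4 and 5 contain the two constructions. Section 6 draws the consequences for the algorithm of [19]. Two technical proofs are given in the appendices.

We write $\mathbb S^3$ for the symmetric $3\times3$ matrices, $\langle A,B\rangle=\mathrm{Tr}(AB)$, and $|A|$ for the associated norm. The letters $c$ and $C$ denote positive constants that may change from line to line.

## 2 The mathematical model

Let $\Omega\subset\mathbb R^2$ be a bounded Lipschitz domain and
$$\mathcal V=\{v\in H^1(\Omega)^2\mid v_i=0\text{ on }\Gamma_i,\ i=1,2\},$$
where the supports $\Gamma_1,\Gamma_2\subset\partial\Omega$ exclude all nonzero rigid motions. The strain is written as
$$e(v)=\big(\partial_1v_1,\ \partial_2v_2,\ (\partial_2v_1+\partial_1v_2)/\sqrt2\big)^\top .$$
The set of admissible materials, assumed nonempty, is
$$\mathcal E=\Big\{E\in L^\infty(\Omega;\mathbb S^3)\ \Big|\ E\succcurlyeq0,\ \ \underline\rho\le\mathrm{Tr}E\le\overline\rho,\ \ \int_\Omega\mathrm{Tr}E=\bar v\Big\}.$$
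As in [19], stiffness and mass are given by
$$a_E(v)=\int_\Omega Ee(v)\cdot e(v),\qquad b_E(v)=\int_\Omega\mathrm{Tr}E\,|v|^2 .$$
The bilinear form of $a_E$ is denoted by $a_E(\cdot,\cdot)$.

For loads $f_1,\dots,f_m\in\mathcal V^*$ the compliance is $c(E)=\sum_j\sup_{v\in\mathcal V}(2f_j(v)-a_E(v))$. Given a threshold $\lambda>0$, we consider
$$p(\lambda)=\inf\{c(E)\mid E\in\mathcal E,\ a_E\ge\lambda b_E\text{ on }\mathcal V\}.\tag{1}$$
For a single boundary traction this is problem (13) of [19]. The function $p$ is nondecreasing, with values in $[0,\infty]$.

For a feasible $E$, the set $N(E)=\{v\mid a_E(v)=\lambda b_E(v)\}$ is a linear space. If it is nontrivial and $\mathrm{Tr}E>0$ a.e., it is the eigenspace of the fundamental eigenvalue $\lambda$.

We call (1) *strictly feasible* if some $E^0\in\mathcal E$ satisfies $a_{E^0}(v)-\lambda b_{E^0}(v)\ge c\|v\|_{H^1}^2$ on $\mathcal V$. By Korn's inequality this holds if $E^0$ is uniformly positive definite and $a_{E^0}\ge\lambda'b_{E^0}$ for some $\lambda'>\lambda$.

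To discretize, we replace $\mathcal V$ by a conforming finite element space $\mathcal V_h$ on $M$ elements, and $\mathcal E$ by the subset $\mathcal E_h$ of elementwise constant materials. Integrals are evaluated exactly, and discrete quantities carry the index $h$. A sequence of meshes is *dense* if every $v\in\mathcal V$ is an $H^1$-limit of functions $v_h\in\mathcal V_h$.

## 3 The dual problem and the upper bound

Let $u=(u_1,\dots,u_m)\in\mathcal V^m$, and let $w=(w_\ell)$ be a finite or infinite family in $\mathcal V$ with
$$\|(u,w)\|^2:=\sum_j\|u_j\|_{H^1}^2+\sum_\ell\|w_\ell\|_{H^1}^2<\infty .$$
A form applied to a family means the sum over its members, and $f(u)=\sum_jf_j(u_j)$. Put
$$H=\sum_je(u_j)e(u_j)^\top+\sum_\ell e(w_\ell)e(w_\ell)^\top,\qquad q=\sum_\ell|w_\ell|^2 .$$
The Lagrangian of (1) is
$$\mathcal L_\lambda(E;u,w)=2f(u)-a_E(u)-a_E(w)+\lambda b_E(w)=2f(u)-\int_\Omega\langle E,H-\lambda qI\rangle .\tag{2}$$
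We define
$$\Phi_\lambda(u,w)=\min_{E\in\mathcal E}\mathcal L_\lambda(E;u,w),\qquad d_L(\lambda)=\sup_{u\in\mathcal V^m,\ w\in\mathcal V^L}\Phi_\lambda(u,w).$$
In the discrete case, dualizing the trace and volume constraints in the inner minimum gives the low-rank problem (30) of [19]. The multiplier of the volume equality is free here, as in [19, (24)].

The *rank* of $w$ is the dimension of its span. The Lagrangian depends on $w$ only through $\sum_\ell w_\ell\otimes w_\ell$, so a family of rank $L$ can be replaced by one with $L$ members. A pair with $\Phi_\lambda(u,w)=p(\lambda)$ is a *dual solution*.

The following facts are proved in Appendix A.

**Proposition 3.1.**

*(a) We have $\Phi_\lambda\le p(\lambda)$ and $\sup_Ld_L(\lambda)=p(\lambda)$.*

*(b) If $E$ is optimal and $(u,w)$ is a dual solution, then $w_\ell\in N(E)$ for all $\ell$ and $a_E(u_j,\cdot)=f_j$ for all $j$.*

*(c) If (1) is strictly feasible, the set $\{\Phi_\lambda\ge-1\}$ is bounded and a dual solution exists.*

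*(d) The same statements hold for the discrete problems. Moreover $p_h(\lambda)\ge\Phi_\lambda(u,w)$ whenever all members of $u$ and $w$ lie in $\mathcal V_h$, and $\liminf p_h(\lambda)\ge p(\lambda)$ along every dense sequence of meshes.*

We allow the same relative tolerance in the objective and in the constraint.

**Definition 3.2.** *Let $0<\delta<1$. Rank $L$ is called $\delta$-accurate if*
$$d_L(\lambda)\ge(1-\delta)\,p\big((1-\delta)\lambda\big).$$

**Theorem 3.3.** *Let $\underline\rho>0$, $\kappa=\overline\rho/\underline\rho$ and $\delta=6\kappa/\sqrt L<1$. Then rank $L$ is $\delta$-accurate for problem (1) and for each of its discretizations.*

*Proof.* Fix $u$ and a finite family $w=(w_r)$, and put $Q=\sum_re(w_r)e(w_r)^\top$. With independent standard normal variables $g_{\ell r}$, set
$$\hat w_\ell=L^{-1/2}\sum_rg_{\ell r}w_r,\qquad \ell=1,\dots,L.$$
Let $\hat Q$ and $\hat q$ be the corresponding fields. At almost every point,
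$$\mathbb E|\hat Q-Q|^2=\frac{(\mathrm{Tr}Q)^2+\mathrm{Tr}(Q^2)}L\le\frac{2(\mathrm{Tr}Q)^2}L,\qquad\mathbb E|\hat q-q|^2\le\frac{2q^2}L .$$
Hence some realization satisfies
$$\int_\Omega|\hat Q-Q|+\lambda|\hat q-q|\le\sqrt{2/L}\int_\Omega\mathrm{Tr}Q+\lambda q .$$

Put $t=\kappa\sqrt{2/L}$ and $\tau=1+3t$. For $E\in\mathcal E$, the material $E'=(E+t\,\mathrm{Tr}(E)I)/\tau$ has the same trace as $E$ and so is admissible. Since $|E|\le\overline\rho\le\kappa\,\mathrm{Tr}E$,
$$\begin{aligned}a_E(\hat w)-\lambda b_E(\hat w)&\le a_E(w)-\lambda b_E(w)+t\int_\Omega\mathrm{Tr}E\,(\mathrm{Tr}Q+\lambda q)\\&=\tau a_{E'}(w)-(1-t)\lambda b_{E'}(w).\end{aligned}$$
We also have $a_E\le\tau a_{E'}$ and $(1-t)/\tau\ge1-4t\ge1-\delta$. Therefore
$$\mathcal L_\lambda(E;u/\tau,\hat w/\tau)\ge\tau^{-1}\mathcal L_{(1-\delta)\lambda}(E';u,w)\ge\tau^{-1}\Phi_{(1-\delta)\lambda}(u,w).$$
Minimize over $E$, take the supremum over $(u,w)$, and use Proposition 3.1(a). The map $E\mapsto E'$ preserves $\mathcal E_h$, so the discrete case is identical. □

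## 4 The lower bound for a single load

We now show that the order in Theorem 3.3 is sharp within the model of [19].

**Theorem 4.1.** *Let $L\ge1$ and $\delta=1/(2400\sqrt L)$, and let $\underline\rho=1$, $\overline\rho=3$. There are a polygonal Lipschitz domain with holes, clamped on part of its boundary, a single bounded boundary traction, and numbers $\bar v,\lambda>0$ such that (1) is strictly feasible and rank $L$ is not $\delta$-accurate.*

*The same holds for the discrete problem in each of two cases:*

*(a) on all sufficiently fine meshes of a dense sequence that resolves the blocks and ligaments defined below;*

*(b) on a triangulation with at most $CL^2$ elements and piecewise cubic displacements, where $C$ is universal.*

The body consists of nearly rigid blocks joined by thin ligaments. Thin connections are a classical way of imitating a finite system by a domain; see [6] for the Laplacian.

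We first need a matrix that is far from every matrix of low rank. The counting argument goes back to [1]. Put $k=128(L+1)$.

**Lemma 4.2.** *There is $S\in\{\pm1\}^{k\times k}$ such that every real $k\times k$ matrix $G'$ of rank at most $L+1$ satisfies $S_{ij}G'_{ij}\le0$ for at least $k^2/4$ pairs $(i,j)$.*

*Proof.* Write $G'=XY^\top$ with $X,Y\in\mathbb R^{k\times(L+1)}$. A small perturbation of the factors removes all zero entries and keeps all other signs, so it suffices to treat matrices without zeros.

By Warren's theorem [21], $N$ polynomials of degree at most $D$ in $n\le N$ real variables take at most $(4\mathrm eDN/n)^n$ sign vectors in $\{\pm1\}^N$. Here $N=k^2$, $D=2$ and $n=k^2/64$. This gives at most $(512\mathrm e)^{k^2/64}<\exp(0.114k^2)$ sign patterns.

By Hoeffding's inequality, a uniformly random $S$ differs from a given pattern in fewer than $k^2/4$ entries with probability at most $\exp(-k^2/8)$. A union bound completes the proof. □

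**The body.** Let $G=S/\sqrt k$, and let $\chi_{ij}$ be $1$ if $i+j$ is even and $0$ otherwise. For $\sigma=\pm1$ put
$$n^\sigma=(1,\sigma)/\sqrt2,\qquad l_{ij}^\sigma=(2+2\sigma G_{ij}+\chi_{ij})^{1/2}\in[1,2].$$
Consider the octagon
$$B=\{x\mid |n^{\pm1}\cdot x|<1,\ |x_1|<1.3,\ |x_2|<1.3\}.$$
For small $\varepsilon>0$, the domain $\Omega$ is the interior of the union of the closures of the following pieces.

- The *blocks* are $B_{ij}=c_{ij}+B$, where $c_{ij}=(2.6+\varepsilon)(i,j)$ and $1\le i,j\le k$.
- A *link* joins each pair of horizontally or vertically adjacent blocks. It is a rectangle of length $\varepsilon$ and width $\varepsilon^{3/2}$, whose axis lies on the line through the two centres.
- For each block and each $\sigma$, two *anchors* stand perpendicularly on the face $n^\sigma\cdot(x-c_{ij})=1$. They are centred at distance $3/4$ on either side of its midpoint, and are rectangles of length $\varepsilon l^\sigma_{ij}$ and width $\varepsilon^2l_{ij}^\sigma$.

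Links and anchors are called *ligaments*. The outer ends of the anchors are clamped. The anchors have total area $10k^2\varepsilon^3$, and we set
$$\bar v=|\Omega|+10k^2\varepsilon^3,\qquad\lambda=4\varepsilon/|B|.$$
In what follows $k$ is fixed and $\varepsilon\to0$.

We describe a rigid motion of a block by the displacement $T$ of its centre and by $\omega$, defined as $3\sqrt2/4$ times its angle of rotation. The *elongation* of a ligament under rigid motions of the blocks is the difference of the axial displacements at the midpoints of its two ends. The two anchors with direction $n^\sigma$ have elongations
$$-(T_1+\sigma T_2\pm\omega)/\sqrt2 .\tag{3}$$
The squared $L^2$-norm of the motion on its block is $|B|(|T|^2+\mu\omega^2)$. Here $\mu<2/3$, because the mean of $|x|^2$ over $B$ is less than its mean $2/3$ over the square $\{|n^{\pm1}\cdot x|<1\}$.

The load is $f=\varepsilon f_0$, where $f_0$ applies a pure couple to each block with $\chi_{ij}=1$. On the face $n^{1}\cdot(x-c_{ij})=-1$ we take a traction proportional to $(n^{-1}\cdot(x-c_{ij}))\,n^{1}$, scaled so that its work on a rigid motion is $4\omega$.

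**The reduced system.** The links are much stiffer than the anchors. Each row therefore moves horizontally as a whole, and each column vertically. Let $Z$ be the space of triples $z=(\xi,\eta,\omega)\in\mathbb R^k\times\mathbb R^k\times\mathbb R^{k\times k}$, representing the motions with $T_{ij}=(\xi_j,\eta_i)$. For $\rho=(\rho_{ij}^\sigma)\in[1,3]^{2k^2}$ define
$$\mathsf K_\rho(z)=\sum_{i,j,\sigma}\rho_{ij}^\sigma\big((\xi_j+\sigma\eta_i)^2+\omega_{ij}^2\big),\qquad\mathsf M(z)=4\sum_{i,j}(\xi_j^2+\eta_i^2+\mu\omega_{ij}^2),$$
$$\mathsf F(z)=4\sum_{i,j}\chi_{ij}\omega_{ij},\qquad|z|^2=\sum_{i,j}(\xi_j^2+\eta_i^2+\omega_{ij}^2).$$

With $\rho$ we associate a material $E_\rho$, equal to $I/3$ on the blocks. On a ligament $R$ with axis direction $n$ it equals
$$\rho_R\big((1-\sqrt\varepsilon)\nu\nu^\top+\sqrt\varepsilon I/3\big),\qquad\nu=(n_1^2,n_2^2,\sqrt2n_1n_2)^\top .$$
Here $\rho_R=1$ on links and $\rho_R=\rho_{ij}^\sigma$ on anchors. The vector $\nu$ has unit length, and $\nu\cdot e(v)$ is the axial strain. Writing $\rho_{ij}^\sigma=s_{ij}+\sigma t_{ij}$, we have $E_\rho\in\mathcal E$ exactly when
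$$\sum_{i,j}\big(2s_{ij}(2+\chi_{ij})+4t_{ij}G_{ij}\big)=10k^2 .\tag{4}$$

The next two lemmas compare the body with the reduced system. The first is proved in Appendix B.

**Lemma 4.3.** *There are a linear map $z:\mathcal V\to Z$ and numbers $\theta=\theta(\varepsilon)\to0$ with the following property. For all $\rho\in[1,3]^{2k^2}$ and $v\in\mathcal V$, the number $A=a_{E_\rho}(v)/\varepsilon$ satisfies*
$$(1-\theta)\mathsf K_\rho(z(v))\le A,\qquad\frac\lambda\varepsilon b_{E_\rho}(v)\le\mathsf M(z(v))+\theta A,\qquad|f_0(v)-\mathsf F(z(v))|\le\theta\sqrt A .$$

**Lemma 4.4.** *For fixed $z\in Z$, the corresponding rigid motions of the blocks extend to a field $v\in\mathcal V$ that is a polynomial of degree at most three on each ligament and has only axial strain. This strain is $O(\varepsilon^{-1/2})$ on links, and $\Delta/(\varepsilon l_{ij}^\sigma)+O(1)$ on an anchor with elongation $\Delta$.*

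*Proof.* Let $(s,t)$ be the axial and transverse coordinates of a ligament, and take $v=(g(s)-th'(s),h(s))$. Choose $g$ affine and $h$ cubic so that $v$ matches the rigid motion, or the clamp, at both ends. The only nonzero strain component is $g'-th''$, and $h''=O(\varepsilon^{-2})$. The constant $g'$ is the elongation divided by the length, and it vanishes on links. □

*Proof of Theorem 4.1.*

*Strict feasibility.* Take $t=0$, with $s_{ij}=3/2$ where $\chi_{ij}=1$ and $s_{ij}=11/4$ elsewhere. Then (4) holds, and $2s_{ij}$ has mean $17/4$ in every row and every column. Hence
$$\mathsf K_\rho(z)\ge\frac{17}4\sum_{i,j}(\xi_j^2+\eta_i^2)+3\sum_{i,j}\omega_{ij}^2\ge\frac{17}{16}\mathsf M(z).$$
Lemma 4.3 gives $\lambda b_{E_\rho}\le(16/17+o(1))a_{E_\rho}$, and $E_\rho$ is uniformly positive definite.

*A lower bound for $p$.* Apply Lemma 4.4 to $z=(0,0,\chi)$ to obtain $u$. For $\ell=1,\dots,k$, apply it to $\xi_j=G_{\ell j}$, $\eta$ the $\ell$-th unit vector and $\omega=0$ to obtain $w_\ell$.

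By (3), the squared elongations of an anchor under these $k+1$ fields sum to $(\chi_{ij}+2+2\sigma G_{ij})/2=(l_{ij}^\sigma)^2/2$. Thus $\mathrm{Tr}H=(1+o(1))/(2\varepsilon^2)$ on all anchors. On the blocks $H=0$, and the integral of $\mathrm{Tr}H$ over the links is $O(\varepsilon^{3/2})$.

Let $E\in\mathcal E$. Since $\mathrm{Tr}E\ge1$, the integral of $\mathrm{Tr}E$ over the anchors is at most $20k^2\varepsilon^3$. Using $\langle E,H\rangle\le\mathrm{Tr}E\,\mathrm{Tr}H$, we find
$$a_E(u)+a_E(w)\le\varepsilon(10k^2+o(1)),\qquad\lambda b_E(w)\ge8k^2\varepsilon,\qquad f(u)=2k^2\varepsilon .$$
Consequently
$$p((1-\delta)\lambda)\ge\Phi_{(1-\delta)\lambda}(u,w)\ge2k^2\varepsilon\,(1-4\delta-o(1)).\tag{5}$$

*An upper bound for $d_L$.* Now let $u,w_1,\dots,w_L\in\mathcal V$ be arbitrary, and put $z^0=z(u)$ and $z^\ell=z(w_\ell)$. The matrix
$$G'_{ij}=\sum_{\ell=0}^L\eta_i^\ell\xi_j^\ell$$
has rank at most $L+1$. By Lemma 4.2 there is a set $D$ of exactly $k^2/4$ pairs on which $S_{ij}G'_{ij}\le0$.

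On these pairs we can save material and spread it over all anchors. Put $t_{ij}=-S_{ij}/2$ on $D$ and $t_{ij}=0$ elsewhere, and let
$$s_{ij}=s=2+\gamma,\qquad\gamma=\frac1{10\sqrt k}.$$
Then $\rho^\sigma_{ij}\in[1,3]$ and (4) holds. Moreover
$$\sum_{\ell=0}^L\mathsf K_\rho(z^\ell)=2s\sum_{\ell=0}^L|z^\ell|^2+4\sum_{i,j}t_{ij}G'_{ij}\ge2s\sum_{\ell=0}^L|z^\ell|^2 .$$
Lemma 4.3, together with $2\sqrt A\le1+A$ and $\mathsf M(z)\le4|z|^2$, gives
$$\varepsilon^{-1}\mathcal L_\lambda(E_\rho;u,w)\le\theta+2\mathsf F(z^0)-2s(1-\theta)^2\sum_{\ell=0}^L|z^\ell|^2+4\sum_{\ell=1}^L|z^\ell|^2 .$$
For small $\varepsilon$ we have $2s(1-\theta)^2\ge4$, so the terms with $\ell\ge1$ can be dropped. Since $\mathsf F(z)\le\sqrt8\,k|z|$, what remains is at most $\theta+4k^2/(s(1-\theta)^2)$. This bound does not depend on $(u,w)$, and therefore
$$d_L(\lambda)\le2k^2\varepsilon\Big(\frac1{1+\gamma/2}+o(1)\Big).\tag{6}$$

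*Comparison.* Since $k\le256L$, we have $\gamma/3\ge5\delta$. Hence
$$\frac1{1+\gamma/2}\le1-\frac\gamma3\le1-5\delta<(1-\delta)(1-4\delta).$$
For sufficiently small $\varepsilon$, (5) and (6) show that rank $L$ is not $\delta$-accurate. Fix such an $\varepsilon$.

*The discrete problems.* If every block and ligament is a union of elements, all the materials $E_\rho$ used above lie in $\mathcal E_h$. Strict feasibility and (6) then hold for the discrete problem, and case (a) follows from Proposition 3.1(d).

For (b), cut each ligament into two triangles. Triangulate each block from its centre, using its own corners and those of the attached ligaments. This gives $O(k^2)$ triangles. The fields of Lemma 4.4 belong to the cubic finite element space, so (5) holds for $p_h$. □

**Corollary 4.5.** *For the problems of Theorem 4.1, every dual solution has rank greater than $L$. For every optimal material the fundamental eigenvalue equals $\lambda$ and has multiplicity greater than $L$.*

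*Proof.* We have $d_L(\lambda)<p(\lambda)$, which gives the first assertion. The second follows from Proposition 3.1(b) and (c). □

## 5 A problem of infinite rank

The body of the previous section depends on $L$. With several load cases and body forces, a single problem defeats every $L$.

In this section points are written $(x,y)$. Let $\Omega=(0,\pi/2)^2$, with the sliding supports $v_1=0$ on $\{x=0\}$ and $v_2=0$ on $\{y=0\}$, as permitted in [19, Remark 2.7]. Let
$$0\le\underline\rho<1<\overline\rho,\qquad\bar v=|\Omega|,\qquad\lambda=\tfrac12,\qquad E^*=\mathrm{diag}(\tfrac12,\tfrac12,0).$$

**Theorem 5.1.** *Let $(\sigma_k)_{k\ge1}$ be positive, nonincreasing and $O(k^{-r})$ for every $r$. There are 25 load cases, each consisting of a smooth body force and smooth tractions on the edges, with the following properties.*

*(a) Problem (1) is strictly feasible, $E^*$ is its only solution, and $\dim N(E^*)=\infty$.*

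*(b) We have $p(\lambda)-d_L(\lambda)\ge c\,\sigma_L^2$ for all $L\ge1$. In particular, every dual solution has infinite rank.*

*(c) Consider bilinear elements on the uniform $n\times n$ mesh, with $n$ divisible by $4$. If $L\ge1$ and $d_{L,h}(\lambda)=p_h(\lambda)$, then*
$$\sigma_L\le C(n^{-1/2}+L/n).$$
*Hence the smallest such $L$ tends to infinity with $n$.*

*The constants do not depend on $L$ or $n$.*

We begin with the modes of $E^*$. We have
$$a_{E^*}(v)-\lambda b_{E^*}(v)=\frac12\int_\Omega(\partial_xv_1)^2-v_1^2+(\partial_yv_2)^2-v_2^2 .$$
Expand $v_1$ in the functions $\sin(2j+1)x$ and $v_2$ in the functions $\sin(2j+1)y$. If $A(y)$ and $B(x)$ are the first coefficients, then
$$a_{E^*}(v)-\lambda b_{E^*}(v)\ge\frac49\int_\Omega(\partial_xv_1-A(y)\cos x)^2+(\partial_yv_2-B(x)\cos y)^2 .\tag{7}$$
Thus $E^*$ is feasible, and $N(E^*)$ consists of all fields $(A(y)\sin x,B(x)\sin y)$ with $A,B\in H^1(0,\pi/2)$.

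After scaling we may assume $\sum_k\sigma_k\le1/2$. Let $J=[\pi/8,3\pi/8]$, and choose $\zeta\in C_c^\infty(0,\pi/2)$ with $0\le\zeta\le1$ and $\zeta=1$ on $J$. Define a smooth curve in $\ell^2$ by
$$\gamma(x)=\zeta(x)\big(\sqrt{\sigma_k}\cos8kx,\ \sqrt{\sigma_k}\sin8kx\big)_{k\ge1}.$$
Denoting its components by $\gamma_\ell$, put
$$w_\ell=(\gamma_\ell(y)\sin x,\ \gamma_\ell(x)\sin y)\in N(E^*),\qquad K(x,y)=\gamma(x)\cdot\gamma(y).$$
For this family, $q=|\gamma(y)|^2\sin^2x+|\gamma(x)|^2\sin^2y$.

The main step is to complete these infinitely many modes to a dual solution by finitely many static fields. We use Nash's isometric embedding theorem [14] with the dimension obtained by Gromov [9, §3.2.4]: every smooth compact Riemannian surface has a smooth isometric immersion into $\mathbb R^5$.

**Lemma 5.2.** *There are smooth fields $u_1,\dots,u_{25}\in\mathcal V$ and a constant $\alpha$ such that*
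$$H-\lambda qI=\mathrm{diag}(\alpha,\alpha,\beta(x,y)),\qquad\beta\le\alpha-1 .$$
*The last two fields have the form $(\psi_1(x),0)$ and $(0,\psi_2(y))$, with $\psi_1',\psi_2'>0$.*

*Proof.* Put $\gamma_0=(1-|\gamma|^2)^{1/2}$ and $\varphi(x,y)=-\cos y\int_0^xK(t,y)\cos t\,\mathrm dt$. Take
$$u_1=(\gamma_0(y)\sin x,0),\qquad u_2=(0,\gamma_0(x)\sin y),\qquad u_3=(\varphi,y).$$
Let $H^0$ be the matrix $H$ formed from these three fields and $w$. Using $\gamma_0^2+|\gamma|^2=1$, we compute
$$H^0_{11}=\cos^2x+\varphi_x^2,\qquad H^0_{22}=\cos^2y+1,\qquad H^0_{12}=0,$$
$$\sqrt2H^0_{13}=K_x\cos x\sin y+\varphi_x\varphi_y,\qquad\sqrt2H^0_{23}=K_y\cos y\sin x+\varphi_y .$$
Both $K$ and $\varphi$ vanish near $\{x=0\}$ and near $\{y=0\}$. The quotients $q/x^2$ and $q/y^2$ are smooth on $\overline\Omega$. For a large constant $\Lambda$, the following formulas therefore define two smooth Riemannian metrics on $\overline\Omega$:
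$$g_{11}=\Lambda+\frac{\lambda q-\varphi_x^2}{x^2},\qquad g_{12}=-\frac{\sqrt2H^0_{13}}{x^2},\qquad g_{22}=\Lambda,$$
$$\tilde g_{11}=\Lambda,\qquad\tilde g_{12}=-\frac{\sqrt2H^0_{23}}{y^2},\qquad\tilde g_{22}=\Lambda+\frac{\lambda q}{y^2}.$$

Extend $g$ to a torus containing $\overline\Omega$, and let $\Psi$ be an isometric immersion into $\mathbb R^5$. The map
$$\nu=5^{-1/2}\big(\cos\sqrt5\Psi_r,\ \sin\sqrt5\Psi_r\big)_{r=1}^5$$
takes values in $\mathbb R^{10}$ and satisfies $|\nu|=1$ and $\partial_i\nu\cdot\partial_j\nu=g_{ij}$. Construct $\tilde\nu$ from $\tilde g$ in the same way.

The ten fields $(x\nu_r,0)$ belong to $\mathcal V$. They add $1+x^2g_{11}$ to $H_{11}$ and $x^2g_{12}$ to $\sqrt2H_{13}$, and otherwise affect only $H_{33}$. Likewise the ten fields $(0,y\tilde\nu_r)$ add $1+y^2\tilde g_{22}$ to $H_{22}$ and $y^2\tilde g_{12}$ to $\sqrt2H_{23}$. After these additions $H$ is diagonal, with
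$$H_{11}-\lambda q=1+\cos^2x+\Lambda x^2,\qquad H_{22}-\lambda q=2+\cos^2y+\Lambda y^2 .$$

Finally, define $\psi_1,\psi_2$ by $\psi_1(0)=\psi_2(0)=0$ and
$$\psi_1'=(\alpha-1-\cos^2x-\Lambda x^2)^{1/2},\qquad\psi_2'=(\alpha-2-\cos^2y-\Lambda y^2)^{1/2}.$$
The two corresponding fields change only $H_{11}$ and $H_{22}$. Any sufficiently large $\alpha$ has the required properties. □

*Proof of Theorem 5.1.* Define $f_j=a_{E^*}(u_j,\cdot)$. Integration by parts shows that these loads have the stated form. Put $P=c(E^*)=a_{E^*}(u)$.

*Optimality and uniqueness.* We have $\mathcal L_\lambda(E^*;u,w)=P$. By (2), Lemma 5.2 and the volume constraint,
$$\mathcal L_\lambda(E;u,w)=P+\int_\Omega(\alpha-\beta)E_{33}\ge P\qquad\text{for all }E\in\mathcal E .$$
Hence $p(\lambda)=P$, the material $E^*$ is optimal, and $(u,w)$ is a dual solution.

If $E$ is optimal, then $\mathcal L_\lambda(E;u,w)\le c(E)=P$. So $E_{33}=0$, and the third row of $E$ vanishes. Proposition 3.1(b), applied to the field $(\psi_1(x),0)$, gives
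$$\int_\Omega\psi_1'\big((E_{11}-\tfrac12)\partial_xv_1+E_{12}\partial_yv_2\big)=0\qquad\text{for all }v\in\mathcal V .$$
Here $\partial_xv_1$ and $\partial_yv_2$ can be arbitrary smooth functions, so $E_{11}=1/2$ and $E_{12}=0$. The field $(0,\psi_2(y))$ gives $E_{22}=1/2$.

*Strict feasibility.* For $\tau>0$ and $\phi\in H^1(0,\pi/2)$ with $\phi(0)=0$, integration by parts gives
$$\int_0^{\pi/2}\mathrm e^{-\tau x}\big(\phi'^2-(1+\tau\cot x)\phi^2\big)=\int_0^{\pi/2}\mathrm e^{-\tau x}(\phi'-\phi\cot x)^2\ge0 .$$
The minimum of $\int\mathrm e^{-\tau x}\phi'^2/\int\mathrm e^{-\tau x}\phi^2$ is attained, and therefore exceeds $1$.

Let $\rho$ be the multiple of $\mathrm e^{-\tau(x+y)}$ with mean one. For small $\tau$ the material $\rho E^*$ is admissible and has fundamental eigenvalue greater than $1/2$. For small $\theta>0$ the same holds for the uniformly positive definite material $E^0=\rho((1-\theta)E^*+\theta I/3)$. This proves (a).

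The element averages of $E^0$ converge to it uniformly. The discrete problems are thus strictly feasible with a common constant for large $n$.

*Stability of the kernel $K$.* We treat (b) and (c) together. Let $0<\epsilon\le1$, and let $(u',w')$ be a pair with $L$ modes whose continuous or discrete dual value is at least $P-\epsilon^2$. Testing with the strictly feasible materials gives $\|(u',w')\|\le C$. Testing with $E^*$ gives
$$P-\epsilon^2\le\mathcal L_\lambda(E^*;u',w')=P-a_{E^*}(u'-u)-(a_{E^*}-\lambda b_{E^*})(w').\tag{8}$$
Both subtracted terms are nonnegative, so each is at most $\epsilon^2$.

Let $H'$ be the matrix $H$ of $(u',w')$. Let $A_\ell,B_\ell$ be the coefficients of $w'_\ell$ in (7), and put
$$K'(x,y)=\sum_{\ell=1}^LB_\ell(x)A_\ell(y).$$
The static fields $u_j$ contribute $\varphi_x=-K\cos x\cos y$ to $H_{12}$. From (7), (8) and the Cauchy–Schwarz inequality we obtain
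$$\|H'_{12}-(K'-K)\cos x\cos y\|_{L^1(\Omega)}\le C\epsilon .\tag{9}$$

Now let $s$ be a function with $|s|\le1$, elementwise constant in the discrete case. Inserting $\pm s/2$ in the positions $(1,2)$ and $(2,1)$ of $E^*$ gives two admissible materials. Testing with them, and using $\mathcal L_\lambda(E^*;u',w')\le P$, yields
$$\Big|\int_\Omega sH'_{12}\Big|\le\epsilon^2 .\tag{10}$$

*Choice of the test function.* The functions $\cos8kx$ and $\sin8kx$, $1\le k\le L$, span a subspace of $L^2(J)$ of dimension $2L$. Choose in it orthonormal functions $\tau_1,\dots,\tau_L$ that are orthogonal to $B_1,\dots,B_L$, and set
$$\Pi(x,y)=\sum_{i=1}^L\tau_i(x)\tau_i(y).$$
By Bessel's inequality $\sum_i\tau_i(x)^2\le2L/|J|$, so $|\Pi|\le CL$. Bernstein's inequality then gives $|\nabla\Pi|\le CL^2$.

On $J\times J$ we have $K=\sum_k\sigma_k\cos8k(x-y)$. The corresponding operator on $L^2(J)$ has the eigenvalue $\sigma_k|J|/2$ on $\cos8kx$ and $\sin8kx$. Hence
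$$\int_{J\times J}\Pi K'=0,\qquad\int_{J\times J}\Pi K\ge L\sigma_L|J|/2 .$$
Take $s=c\,\Pi/(L\cos x\cos y)$ on $J\times J$ and $s=0$ elsewhere, where the absolute constant $c$ ensures $|s|\le1$. In the continuous case, (9) and (10) give $\sigma_L\le C\epsilon$. This proves (b).

*The discrete case.* The square $J\times J$ is a union of elements. Replacing $s$ by its element averages changes it by at most $CL/n$. Since $\|H'_{12}\|_{L^1}\le C$, we obtain
$$\sigma_L\le C(\epsilon+L/n).$$
The nodal interpolant of $(u,w)$ is at distance $O(1/n)$ from $(u,w)$, because $\sum_\ell\|w_\ell\|_{H^2}^2<\infty$. The function $\Phi_\lambda$ is Lipschitz on bounded sets, so Proposition 3.1(d) gives $p_h(\lambda)\ge P-C/n$.

If $d_{L,h}(\lambda)=p_h(\lambda)$, we may therefore take $\epsilon^2=2C/n$ for large $n$. The remaining values of $n$ are covered by enlarging the constant. This proves (c). □

## 6 Consequences for the low-rank algorithm

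Algorithm 6.1 of [19] stops only when it has found a discrete dual solution of rank at most $L$; see [19, Corollary 5.7]. Our lower bounds therefore apply whichever solver is used for the inner problems.

The discrete Lagrangian depends on $w$ only through the element integrals of $H-\lambda qI$, that is, through $6M$ numbers. By [2, 17], a strictly feasible discrete problem thus has a dual solution of rank at most $\sqrt{12M}$. Theorem 4.1(b) shows that with cubic elements the algorithm can be forced up to rank $c\sqrt M$. Theorem 5.1(c) shows that its multiple-load version can need unbounded rank on one fixed problem.

For a prescribed accuracy $\delta$ the situation is better. For fixed $\kappa\ge3$, the rank needed in the worst case over all problems with $\overline\rho/\underline\rho\le\kappa$ has exact order $\delta^{-2}$ as $\delta\to0$, by Theorems 3.3 and 4.1. This statement concerns the global maximum of the low-rank problem, and does not assert that a local solver finds it.

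The following example shows that the multiplicity can be infinite with a single boundary load, and that it can greatly overestimate the rank.

**Example 6.1.** Let $\Omega=(0,1)^2$, with the supports of Section 5. Take $\overline\rho=\bar v=\lambda=1$, so that $\mathrm{Tr}E=1$ for all $E\in\mathcal E$. Apply the traction $((1+y^2)/2,0)$ on $\{x=1\}$, and put
$$E^*=\tfrac12\,\mathrm{diag}(1+y^2,\ 1-y^2,\ 0).$$
For $\phi(0)=0$ we have the Poincaré and Legendre inequalities
$$\int_0^1\phi'^2\ge\frac{\pi^2}4\int_0^1\phi^2,\qquad\int_0^1(1-y^2)\phi'^2\ge2\int_0^1\phi^2 ,$$
with equality in the second exactly for linear $\phi$. Hence $E^*$ is feasible, and
$$N(E^*)=\{(0,g(x)y)\mid g\in H^1(0,1)\}.$$
The field $u=(x,0)$ is its equilibrium displacement. With the single mode $w=(0,y)$, formula (2) gives $\mathcal L_\lambda(E;u,w)=c(E^*)+\int_\Omega E_{33}$.

As in the proof of Theorem 5.1(a), $E^*$ is optimal, and every optimal material has the same first and third rows. The trace then shows that $E^*$ is the only solution. Its fundamental eigenvalue has infinite multiplicity, while $(u,w)$ is a dual solution of rank one.

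**Remark 6.2.** We do not know whether a fixed problem with a single boundary load on a Lipschitz domain can need infinite rank. For such problems we have proved that the rank has no universal bound and that the multiplicity can be infinite.

## A Appendix

*Proof of Proposition 3.1.*

(a) For fixed $E$, the supremum of $\mathcal L_\lambda(E;u,w)$ is $c(E)$ if $E$ is feasible and $+\infty$ otherwise. This is true whether or not $w$ is restricted to finite families. The set $\mathcal E$ is convex and weakly-$*$ compact, and $\mathcal L_\lambda$ is affine and weakly-$*$ continuous in $E$. It is concave in $(u,W)$, where $W=\sum_\ell w_\ell\otimes w_\ell$ ranges over the convex cone of positive tensors of finite rank. Under these conditions Fan's minimax theorem [7] allows us to interchange the minimum and the supremum.

(b) We have
$$p(\lambda)\le\mathcal L_\lambda(E;u,w)\le c(E)-(a_E-\lambda b_E)(w)\le p(\lambda).$$
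Equality throughout means that every $w_\ell$ lies in $N(E)$ and that $u_j$ maximizes $2f_j-a_E$.

(c) Testing with $E^0$ gives $\Phi_\lambda(u,w)\le2f(u)-c\|(u,w)\|^2$, which proves boundedness.

Let $(u^n,w^n)$ be a maximizing sequence. The positive operators $W^n=\sum_\ell(w_\ell^n,\cdot)_{H^1}w_\ell^n$ on $\mathcal V$ are bounded in trace norm. Along a subsequence, $u^n\rightharpoonup u$ and $W^n\to W$ in duality with the compact operators. By the spectral theorem, $W$ is generated by a family $w$.

The form $b_E$ is represented by a compact operator, so $b_E(w^n)\to b_E(w)$. The form $a_E$ is an increasing limit of nonnegative forms of finite rank, so $a_E(w)\le\liminf a_E(w^n)$. Likewise $a_E(u)\le\liminf a_E(u^n)$. Hence $\mathcal L_\lambda(E;u,w)\ge p(\lambda)$ for every $E\in\mathcal E$.

(d) The preceding arguments apply to $\mathcal V_h$ and $\mathcal E_h$. Since $\mathcal E_h\subset\mathcal E$, we have $p_h(\lambda)\ge\Phi_{\lambda,h}\ge\Phi_\lambda$ on discrete pairs. By (2), $\Phi_\lambda$ is Lipschitz on bounded sets. Approximating finite families and using (a) gives the last assertion. □

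## B Appendix

*Proof of Lemma 4.3.* Let $r_{ij}$ be the $L^2(B_{ij})$-projection of $v$ onto the rigid motions, with parameters $(T_{ij},\omega_{ij})$. Define $z(v)$ by $\xi_j=(T_{1j})_1$, $\eta_i=(T_{i1})_2$ and these $\omega_{ij}$.

By homogeneity we may assume $a_{E_\rho}(v)=\varepsilon$. All estimates below are uniform in $v$ and $\rho$. From the definition of $E_\rho$,
$$\sum_{i,j}\|e(v)\|^2_{L^2(B_{ij})}\le3\varepsilon,\qquad\|e(v)\|^2_{L^2(\Omega)}\le3\sqrt\varepsilon,\qquad\sum_R\rho_R\int_R(\nu\cdot e(v))^2\le\frac\varepsilon{1-\sqrt\varepsilon}.\tag{11}$$
Korn's inequality on the fixed octagon gives
$$\|v-r_{ij}\|_{H^1(B_{ij})}\le C\sqrt\varepsilon .\tag{12}$$
The trace operator maps $H^1(B)$ into $L^8(\partial B)$, and each interface between a block and a ligament has length at least $\varepsilon^2$. By Hölder's inequality, the mean of $|v-r_{ij}|$ over such an interface is $O(\varepsilon^{1/4})$.

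Let $R$ be a ligament of length $l$ and width $d$, and let $\Delta_R$ be its elongation under the motions $r_{ij}$. Integration along its axis gives
$$\int_R\nu\cdot e(v)=d\,\big(\Delta_R+O(\varepsilon^{1/4})\big).$$
By the Cauchy–Schwarz inequality,
$$\int_R(\nu\cdot e(v))^2\ge\frac dl\big(\Delta_R+O(\varepsilon^{1/4})\big)^2 .$$

For anchors $d/l=\varepsilon$, so (11) shows that the sum of $\rho_R\Delta_R^2$ over the anchors is at most $1+o(1)$. By (3), all $T_{ij}$ and $\omega_{ij}$ are bounded.

For links $d/l=\sqrt\varepsilon$, so $\Delta_R=O(\varepsilon^{1/4})$. The elongation of a link is the difference of the axial components of the two adjacent vectors $T_{ij}$. Hence $T_{ij}=(\xi_j,\eta_i)+o(1)$. Together with (3) and (12), this yields
$$\mathsf K_\rho(z(v))\le1+o(1),\qquad f_0(v)=\mathsf F(z(v))+o(1),\qquad\frac\lambda\varepsilon\sum_{i,j}\int_{B_{ij}}|v|^2=\mathsf M(z(v))+o(1).$$

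It remains to show that $\|v\|_{L^2(R)}=o(1)$ for each ligament. Let $R''$ be the mirror image of $R$ in an adjacent block, and let $R'$ be the rectangle formed by $R$ and $R''$.

The Korn constant of $R'$ is $O(l/d)$, as one sees by applying Korn's inequality along a chain of overlapping squares. Its Poincaré constant is $O(l)$. Since $l^2/d\le2$, there is a rigid motion $r$ with
$$\|v-r\|_{L^2(R')}\le C\frac{l^2}d\|e(v)\|_{L^2(R')}=O(\varepsilon^{1/4}).$$
By (12) and the boundedness of the $r_{ij}$, we have $\|v\|_{L^2(R'')}=o(1)$. Hence $\|r\|_{L^2(R'')}=o(1)$.

For affine functions $\|r\|_{L^2(R)}\le C\|r\|_{L^2(R'')}$, with an absolute constant, as follows by rescaling to two adjacent unit squares. Therefore $\|v\|_{L^2(R)}=o(1)$. □
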